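# Deterministic Design of Unit-Modulus Toeplitz Matrices for Basis Pursuit with $\mathcal O(k)$ Measurements on Random Supports

Claude

*Autonomous unpublished manuscript*

***Abstract*—Deterministic Toeplitz sensing matrices are usually designed to imitate Gaussian matrices, for which basis pursuit needs on the order of $k\log(n/k)$ measurements. We show that a Toeplitz design can avoid the logarithm on random supports. For every $k$, we give an explicit unit-modulus sequence and a number $m=\mathcal O(k)$ with the following property. For every $n\ge m$, basis pursuit with the associated $m\times n$ Toeplitz matrix recovers, with high probability, all vectors carried by a uniformly random support of size $k$. The sequence interleaves quadratic-phase sequences and does not depend on $n$. Recovery tolerates inverse-polynomial noise and quantization to polynomially many phases. For noiseless samples and $m$ between constant multiples of $k$ and $k^{6/5}$, we also show that the best possible stability constant for approximately sparse vectors is $(n/k)^{\Theta(k/m)}$, up to constant factors, and that unit-modulus Toeplitz matrices attain it. The constants in these results are very large.**

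***Index Terms*—Basis pursuit, Compressive sensing, Toeplitz matrix, Sparse channel estimation, Weyl sum.**

## I. Introduction

In compressed sensing, a vector $\mathbf x\in\mathbb C^n$ with about $k$ significant entries is observed through
$$\mathbf y=\mathbf\Phi\mathbf x+\mathbf e,\qquad \|\mathbf e\|_2\le\varepsilon, \tag{1}$$
where $\mathbf\Phi$ has $m\le n$ rows. The standard decoder is basis pursuit (BP):
$$\hat{\mathbf x}\in\arg\min\big\{\|\mathbf x'\|_1:\ \|\mathbf\Phi\mathbf x'-\mathbf y\|_2\le\varepsilon\big\}. \tag{2}$$

If BP must recover *every* $k$-sparse vector, any matrix needs $m\gtrsim k\log(n/k)$ [1]. Designs are usually tested on a weaker task, namely recovery on a random support. Real Gaussian matrices still need about $2k\log(n/k)$ rows for this task when $k/n$ is small [2], and matching them has become the benchmark for deterministic designs. We ask how many rows the best design needs when it must also be Toeplitz, with entries of equal modulus.

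### A. Application

Suppose a pilot sequence $\phi$ passes through a channel with $n$ taps. Then $m$ consecutive output samples obey (1) with
$$\mathbf\Phi=\frac1{\sqrt m}\begin{bmatrix}\phi(n-1)&\cdots&\phi(1)&\phi(0)\\ \phi(n)&\cdots&\phi(2)&\phi(1)\\ \vdots&&\vdots&\vdots\\ \phi(n+m-2)&\cdots&\phi(m)&\phi(m-1)\end{bmatrix}. \tag{3}$$
We number the columns and taps $0,\dots,n-1$ from right to left, so the $(i,j)$ entry is $\phi(i+j)/\sqrt m$. Power amplifiers favor $|\phi|=1$, and digital transmitters require finitely many phases.

We call a support $T\subset\{0,\dots,n-1\}$ *$k$-random* in either of two cases: it is a uniformly random $k$-subset, or it contains the taps independently, each with probability at most $k/n$. No assumption is made on the values of the taps.

### B. Related Works

Dolatabadi and Amini [3], following Saligrama [4], take $\phi$ to have cubic phase. They bound the coherence by Weyl sums and observe that, on random supports, BP performs about as well as with Gaussian Toeplitz matrices. Their design constraints and this experiment are our starting point.

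Coherence bounds certify all supports only for $k=\mathcal O(\sqrt m)$. Without the Toeplitz constraint, Kümmerle and Mixon [5] reach $k=m^{2/3-o(1)}$ explicitly. For random Toeplitz and circulant matrices, the guarantees of [6]–[8] all require at least order $k\log(n/k)$ rows.

For random supports and signs, incoherent tight frames work with $\mathcal O(k\log n)$ rows [9]. At a *fixed* ratio $m/n$, linear sparsity has been proved for randomly subsampled bounded unitary matrices [10], and the Gaussian threshold has been established for certain fixed matrices [11]. Decoders other than BP can work with $\mathcal O(k)$ samples. Examples are Prony's method, message passing with spatial coupling [12], and peeling [13].

The closest published result for BP that we know of is geometric. Barvinok, Lee and Novik [14] construct centrally symmetric polytopes of dimension $k^{1+o(1)}$, with arbitrarily many vertices, in which most $k$-sets of vertices span faces. This amounts to recovery of most real $k$-sparse vectors from $k^{1+o(1)}$ measurements, with no Toeplitz or modulus constraint.

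Our proof borrows several ideas. Dual certificates that interpolate a value and a derivative come from Candès and Fernandez-Granda [15]. Aliasing followed by peeling is used in [13], and our product arrangement of the rounds follows Elias [16]. The point sets in Lemma 1 are Korobov's [17]. Clustered frequencies are handled by localized interpolation, as in [18]. The converse adapts the volume arguments of [1], [19].

### C. Contributions

We construct a closed-form unit-modulus pilot for which BP succeeds on $k$-random supports with $m=\mathcal O(k)$, for all $n\ge m$ (Theorem 4). This order is optimal. It improves on the Gaussian benchmark by a factor that grows without bound with $n/k$. We then determine, up to the constant in the exponent, how additional samples improve stability (Theorems 5 and 6).

The guarantees concern most supports, which is unavoidable by [1]. We claim no bound on coherence or restricted isometry constants. Our bound on noise amplification is a large power of $m$.

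### D. Outline

Section II collects the number-theoretic tools. Section III presents the design and proves the recovery guarantee. Section IV treats the trade-off between samples and stability, and Section V concludes.

## II. Mathematical Preliminaries

Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $\mathbb T=\mathbb R/\mathbb Z$. The distance from $x$ to the nearest integer is $\|x\|$. For a point of a torus, $\|\cdot\|$ is the maximum over its coordinates. The fractional part of $x$ is $\{x\}$, and $[a]_p$ is the least nonnegative residue of $a$ modulo $p$. For a trigonometric polynomial $G$, let $\|G\|_A$ be the sum of the moduli of its coefficients. This norm is submultiplicative.

**Theorem 1** (Weil [20])**.** *If $f$ is a polynomial of degree $r$ modulo a prime $p$, with $1\le r<p$, then $\big|\sum_{a=0}^{p-1}e(f(a)/p)\big|\le(r-1)\sqrt p$.*

**Theorem 2** (Perron; see [21, Chs. II, IV])**.** *Let $\theta_i=2^{i/(d+1)}$ for $1\le i\le d$. There is $c_0=c_0(d)\in(0,\frac12]$ such that, for all nonzero $t\in\mathbb Z$ and $\omega\in\mathbb Z^d$,*
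$$\max_{1\le i\le d}\|t\theta_i\|\ge c_0|t|^{-1/d},\qquad \Big\|\sum_{i=1}^d\omega_i\theta_i\Big\|\ge c_0\big(\max_i|\omega_i|\big)^{-d}.$$

**Theorem 3** (Montgomery and Vaughan [22])**.** *If $X\subset\mathbb T$ is $\Delta$-separated, then for all $N\ge1$ and all complex $a_\nu$,*
$$\sum_{i=0}^{N-1}\Big|\sum_{\nu\in X}a_\nu e(\nu i)\Big|^2\ge(N-1-\Delta^{-1})\sum_{\nu\in X}|a_\nu|^2 .$$

Our kernels are built from
$$D_{p,r}(\xi_1,\dots,\xi_r)=\frac1p\sum_{a=0}^{p-1}e\Big(\sum_{i=1}^r[a^i]_p\,\xi_i\Big).$$

**Lemma 1.** *Let the prime $p$ be sufficiently large in terms of $r$. If some $\xi_i$ satisfies $\|\xi_i\|\ge p^{-1/2}$ or $\xi_i\in\frac1p\mathbb Z\setminus\mathbb Z$, then $|D_{p,r}(\xi)|\le p^{-2/5}$.*

*Proof.* Put $E(x)=\frac1p\sum_{t=0}^{p-1}e(tx)$. Then $|E(x)|\le\min\{1,(2p\|x\|)^{-1}\}$, and hence $\sum_{h\bmod p}|E(x-h/p)|\le3+\log p$. For $0\le t<p$ we have $e(tx)=\sum_{h\bmod p}E(x-h/p)e(ht/p)$. Therefore
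$$D_{p,r}(\xi)=\sum_{h_1,\dots,h_r}\ \prod_{i=1}^rE\Big(\xi_i-\frac{h_i}p\Big)\cdot\frac1p\sum_{a=0}^{p-1}e\Big(\frac{h_1a+\dots+h_ra^r}{p}\Big).$$
By the hypothesis, the term with all $h_i=0$ has modulus at most $\frac12p^{-1/2}$. By Theorem 1, the other terms contribute at most $rp^{-1/2}(3+\log p)^r$. □

## III. Main Result

### A. The Design

*Scales.* Fix an integer $b\ge1$, which will control the failure probability. Set $d=6000b$ and $\kappa=d/4$. Let $p_1$ be a prime that is sufficiently large in terms of $b$ alone. We use this assumption throughout without further mention.

Let $p_{\ell+1}$ be the least prime that is at least $p_\ell^{3/2}$, and let $q_\ell$ be the least prime that is at least $p_\ell^{10}$. By Bertrand's postulate,
$$p_{\ell+1}\le p_\ell^{5/3},\qquad q_\ell\le p_\ell^{11},\qquad q_{\ell+1}\ge3q_\ell .$$

Put $C_0=2p_1^{\kappa}$. Given $k\ge1$, let $L$ be the largest integer for which $V=\prod_{\ell=1}^Lq_\ell^5$ is at most $\sqrt{C_0k}$. Then $L\ge1$. Define
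$$M=\lceil C_0k/V\rceil,\qquad P=MV,\qquad N_\ell=V/q_\ell^5,\qquad P_\ell=MN_\ell=P/q_\ell^5 .$$
These satisfy $C_0k\le P\le2C_0k$ and $V\le\sqrt P\le M$.

*Frequencies.* Let $\theta=(\theta_0,\theta_1,\dots,\theta_d)$, where $\theta_1,\dots,\theta_d$ are as in Theorem 2 and $\theta_0$ is a real parameter. The main theorem uses $\theta_0=0$.

Consider a level $\ell\le L$, and write $p=p_\ell$ and $q=q_\ell$. Put $v(a)=(0,[a]_p,[a^2]_p,\dots,[a^d]_p)$. Let $W_\ell\subset\mathbb Z^{d+1}$ consist of the vectors
$$v(a_1)+\dots+v(a_6)-v(a_7)-\dots-v(a_{12}),$$
together with those obtained from them by changing one coordinate by $\pm1$. Then $|W_\ell|\le(2d+3)p^{12}<q^2$, and all coordinates have modulus at most $6p$. Let $\iota(\omega)\in\{1,\dots,|W_\ell|\}$ be the lexicographic rank of $\omega\in W_\ell$. For $0\le a<q$, define
$$H_\ell(a)=\sum_{i=1}^5[a^i]_q\,q^{5-i},\qquad f_\ell(\omega)=q\,\iota(\omega)+\{\omega\cdot\theta\},\qquad \nu_{\ell,a,\omega}=\frac{H_\ell(a)+f_\ell(\omega)}P .$$
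The coset $\nu_{\ell,a,\omega}+\frac1{P_\ell}\mathbb Z\subset\mathbb T$ is called a *comb*. Let $\Omega_\ell$ be the union of the combs of level $\ell$, and let $\Omega=\bigcup_\ell\Omega_\ell$. If $J$ is the number of triples $(\ell,a,\omega)$, then
$$J\le\sum_\ell q_\ell^3\le2M^{3/5}\le M,\qquad |\Omega|\le P\sum_\ell q_\ell^{-2}\le P/2. \tag{4}$$

*The sequence.* Number the triples $0,\dots,J-1$ lexicographically. For $t=s+Mt'$ with $0\le s<M$ and $t'\in\mathbb Z$, set
$$\phi(t)=\begin{cases}e\big(\nu_{\ell,a,\omega}\,t+t'^2/N_\ell\big),&\text{if triple number }s\text{ is }(\ell,a,\omega),\\ 1,&\text{if }s\ge J.\end{cases} \tag{5}$$

**Theorem 4.** *For every integer $b\ge1$ there is a constant $C=C(b)$ with the following property. Let $k\ge1$, $\theta_0=0$ and $m=P$, so that $m\le Ck$. For any $n\ge m$, let $\mathbf\Phi$ be given by (3) and (5), and let $T$ be $k$-random. Then, with probability at least $1-k^{-b}$, every solution of (2) satisfies*
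$$\|\hat{\mathbf x}-\mathbf x\|_1\le C\Big(\frac nk\Big)^{1/b}\big(\|\mathbf x_{T^c}\|_1+m^C\varepsilon\big), \tag{6}$$
*simultaneously for all $\mathbf x\in\mathbb C^n$ and all $\|\mathbf e\|_2\le\varepsilon$. The same holds if $\phi$ is rounded to the nearest $Q$th root of unity, for any integer $Q\ge Cm^C(n/k)^{1/b}$.*

The idea is to sort the taps into buckets modulo $P$ and to spread each bucket over a torus of large dimension. The first level supplies a peak function for each isolated tap. Taps that collide are passed to higher levels, which have sharper peaks. Close collisions are so rare in large dimension that the higher levels need only a summable fraction of the $P$ frequencies.

The proof has three steps: identifying the row space, assigning levels to the taps, and building a dual certificate.

### B. The Row Space

Let $\phi^\circ$ agree with $\phi$ on the classes $s<J$ and vanish elsewhere. Then $\phi-\phi^\circ$ is $M$-periodic.

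**Lemma 2.** *(a) For any $\theta_0$, we have $\phi^\circ(t)=\sum_{\nu\in\Omega}c_\nu e(\nu t)$, with $|c_\nu|\ge1/(2P)$ for all $\nu\in\Omega$.*

*(b) If $\theta_0=0$ and $m=P$, then $\big|\sum_je(\nu j)h_j\big|\le m^{d/2}\|\mathbf\Phi\mathbf h\|_2$ for all $\nu\in\Omega$ and $\mathbf h\in\mathbb C^n$.*

*Proof.* We first show that each level is well separated. Write $q=q_\ell$. For $a\le q-2$ we have $H_\ell(a)<(a+1)q^4$. We also have $H_\ell(a+1)\ge(a+1)q^4+q^3$, because $[(a+1)^2]_q\ne0$. Moreover, $q^5-H_\ell(q-1)>q^3$.

Hence the numbers $H_\ell(a)$ are more than $q^3$ apart modulo $q^5$. Since $1\le\iota(\omega)<q^2$, the combs of level $\ell$ are disjoint from one another and from $\frac1{P_\ell}\mathbb Z$. Furthermore,
$$\Omega_\ell^+=\Omega_\ell\cup\tfrac1{P_\ell}\mathbb Z\quad\text{is }1/s_\ell\text{-separated},\qquad\text{where }s_\ell=2P/q_\ell. \tag{7}$$

(a) Consider the function that equals $e(t'^2/N_\ell)$ at $t=s+Mt'$ and vanishes on the other classes. It has period $P_\ell$. Since $N_\ell$ is odd, the evaluation of quadratic Gauss sums shows that each of its Fourier coefficients has modulus
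$$\frac{\sqrt{N_\ell}}{P_\ell}=\frac{q_\ell^{5/2}}{M\sqrt V}\ge\frac1P .$$
A frequency $\nu\in\Omega$ receives at most one such contribution from each level. As $q_{\ell+1}\ge3q_\ell$, the contribution of the highest level present is at least twice the sum of the others. This proves (a).

(b) We construct $B(x)=\sum_{i=0}^{P-1}B_ie(ix)$ with $B(\nu)=1$ that vanishes at all other points of $\bigcup_\ell\Omega_\ell^+$.

For each $\ell$, consider $\nu$ together with the points of $\Omega_\ell^+$ at distance at least $1/(2s_\ell)$ from it. This set is $1/(2s_\ell)$-separated. By Theorem 3, its Vandermonde matrix with $4s_\ell$ powers has smallest singular value at least $\sqrt{s_\ell}$. Minimum-norm interpolation therefore gives a factor of degree less than $4s_\ell$ and $A$-norm at most $2$ that equals $1$ at $\nu$ and vanishes at these points.

By (7), at most one point $\nu'\ne\nu$ of $\Omega_\ell^+$ remains. Call it *exceptional*. For each exceptional point, at the first level $\ell$ where it is exceptional, include the factor
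$$\frac{e(s_\ell x)-e(s_\ell\nu')}{e(s_\ell\nu)-e(s_\ell\nu')},\qquad\text{whose }A\text{-norm is at most }\frac{q_\ell}{4P\|\nu-\nu'\|}.$$
The product $B$ of all the factors has degree at most $\sum_\ell5s_\ell<P$.

To bound $\|B\|_A$, put $\gamma_\ell=c_0(12p_\ell)^{-d}$, so that $\gamma_\ell\ge q_\ell^{-d/5}$. Distinct points of $\Omega_1^+\cup\dots\cup\Omega_\ell^+$ are at least $\gamma_\ell/P$ apart. Indeed, $P$ times their difference is either a nonzero integer or congruent modulo $1$ to a nonzero linear form in $\theta_1,\dots,\theta_d$ with integer coefficients of modulus at most $12p_\ell$. In the second case Theorem 2 applies.

Now scan the exceptional points in order of level, always keeping the one nearest to $\nu$. When a point of level $\ell$ is compared with the one kept so far, the discarded point is at least $\gamma_\ell/(2P)$ from $\nu$. The last point kept is at least $\gamma_L/P$ from $\nu$. Thus the product of the numbers $P\|\nu-\nu'\|$ is at least $\gamma_L\prod_\ell(\gamma_\ell/2)$. Since $\prod_\ell q_\ell\le P^{1/10}$,
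$$\|B\|_A\le\gamma_L^{-1}\prod_\ell\frac{q_\ell}{\gamma_\ell}\le\Big(\prod_\ell q_\ell\Big)^{1+2d/5}\le P^{d/20}.$$

The spectrum of $\phi-\phi^\circ$ lies in $\frac1M\mathbb Z$, which is contained in every $\frac1{P_\ell}\mathbb Z$ and so does not contain $\nu$. Hence $\sum_iB_i\phi(i+j)=c_\nu e(\nu j)$ for all $j$. It follows that
$$\Big|\sum_je(\nu j)h_j\Big|\le2P\cdot P^{d/20}\sqrt m\,\|\mathbf\Phi\mathbf h\|_2\le m^{d/2}\|\mathbf\Phi\mathbf h\|_2 .\qquad\square$$

### C. Assigning Levels

A *bucket* is a residue class modulo $P$. An *$\ell$-line* is the set of the $q_\ell^5$ buckets in one residue class modulo $P_\ell$.

Given $T$, the buckets that meet $T$ are initially *open*. In round $\ell=1,\dots,L$, we close each open bucket that satisfies the following conditions:

1. At the start of the round, it is the only open bucket in its $\ell$-line.
2. It contains at most $p_\ell$ elements of $T$.
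3. Whenever $j$ and $j+Pt$ are distinct elements of $T$ in it, $\max_{1\le i\le d}\|t\theta_i\|\ge2p_\ell^{-1/2}$.

Call $T$ *admissible* if no bucket remains open after round $L$. This property does not depend on $\theta_0$. Induction on the rounds shows that subsets of admissible sets are admissible.

**Lemma 3.** *If $n\ge P$, a $k$-random support is admissible with probability at least $1-k^{-b}$.*

*Proof.* Consider first the independent model. A bucket contains at most $\Gamma=\lceil n/P\rceil\le2n/P$ taps. Its expected number of elements of $T$ is therefore at most $\lambda=\Gamma k/n\le p_1^{-\kappa}$.

Let $\pi_\ell$ be the maximum, over buckets, of the probability of being open after round $\ell$. Then $\pi_0\le p_1^{-\kappa}$. We prove by induction that $\pi_\ell\le p_\ell^{-\kappa}$. Write $p=p_\ell$. The induction hypothesis gives $\pi_{\ell-1}\le p^{-3\kappa/5}$.

*Condition 1.* The state of a bucket after round $\ell-1$ depends only on the buckets in its coset of the subgroup of order $\prod_{i<\ell}q_i^5$ in $\mathbb Z/P\mathbb Z$. This order is coprime to $q_\ell$. Distinct buckets of an $\ell$-line thus lie in different cosets, and their states are independent. The probability that a bucket is open and violates condition 1 is at most
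$$q_\ell^5\pi_{\ell-1}^2\le p^{55-6\kappa/5}\le p^{-\kappa-1}.$$

*Condition 2.* This fails with probability at most $\lambda^p/p!\le p^{-\kappa-1}$.

*Condition 3.* The integers $t$ with $\max_{1\le i\le d}\|t\theta_i\|<2p^{-1/2}$ include $0$. By Theorem 2, they are at least $(c_0\sqrt p/4)^d$ apart. At most $2\Gamma(4/c_0)^dp^{-d/2}$ of them therefore satisfy $0<|t|<\Gamma$. A union bound over pairs of taps gives failure probability at most $2\lambda^2(4/c_0)^dp^{-d/2}\le p^{-\kappa-1}$.

Thus $\pi_\ell\le3p^{-\kappa-1}\le p^{-\kappa}$. Since $\prod_{\ell\le L+1}p_\ell\le p_{L+1}^3\le p_L^6$, the maximality of $L$ gives
$$P\le2\prod_{\ell\le L+1}q_\ell^{10}\le p_L^{661}.$$
So $T$ is inadmissible with probability at most $P\pi_L\le P^{1-1500b/661}\le\frac12k^{-b}$.

For the uniform model, draw $T'$ with all inclusion probabilities equal to $k/n$. A binomial variable with integer mean has that mean as a median, so $|T'|\ge k$ with probability at least $\frac12$. On this event, a uniform $k$-subset of $T'$ is a uniform $k$-subset of all the taps, and it is admissible whenever $T'$ is. The failure probability at most doubles. □

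### D. The Dual Certificate

Map the tap $j=c+Pt$, where $0\le c<P$, to the point $(c_j,z_j)=(c,t\theta)$ of $\{0,\dots,P-1\}\times\mathbb T^{d+1}$.

Let $T$ be admissible. For $j\in T$, let $\ell(j)$ be the round in which its bucket is closed, and define the cylinder
$$Z_j=\Big\{(c_j,z_j+\xi):\ \max_{1\le i\le d}\|\xi_i\|<p_{\ell(j)}^{-1/2}\Big\}.$$
The cylinders are disjoint by condition 3. Which taps map into $Z_j$ does not depend on $\theta_0$.

**Lemma 4.** *Let $\theta_0$ be arbitrary, let $T$ be admissible, and let $|\sigma_j|=1$ for $j\in T$. There is a function $u(t)=\sum_{\nu\in\Omega}\lambda_\nu e(\nu t)$ with $\sum_\nu|\lambda_\nu|\le2|T|$ and $u(j)=\sigma_j$ for all $j\in T$. If a tap $j'=j+Pt$ maps into $Z_j$, then*
$$|u(j')|\le1-\frac2{d+1}\|t\theta\|^2. \tag{8}$$
*At all other taps, $|u|\le\frac12$.*

*Proof. Step 1: peak functions.* For $\xi\in\mathbb T^{d+1}$, put
$$F_\ell(\xi)=|D_{p_\ell,d}(\xi_1,\dots,\xi_d)|^{12},\qquad \tau(\xi)=\frac1{d+1}\sum_{i=0}^d\sin^2\pi\xi_i .$$
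Then $0\le F_\ell\le1$ and $F_\ell(0)=1$. Also $\frac4{d+1}\|\xi\|^2\le\tau(\xi)\le1$ and $\|1-\tau\|_A=1$.

For $j\in T$ and complex numbers $\alpha_j,\beta_{j,i}$ to be chosen, let
$$Y_j(\xi)=\sigma_j\big(1-\tau(\xi)\big)+\alpha_j+\sum_{i=0}^d\beta_{j,i}\frac{\sin2\pi\xi_i}{2\pi},\qquad G_j=F_{\ell(j)}Y_j .$$
Write $\ell=\ell(j)$, $p=p_\ell$ and $q=q_\ell$. The spectrum of $G_j$ lies in $W_\ell$, and $\|G_j\|_A\le\|Y_j\|_A$.

Define $u_j(c,z)=0$ unless $c-c_j=P_\ell r$ for an integer $r$. In that case, set
$$u_j(c,z)=S(r)\sum_{\omega\in W_\ell}\widehat G_j(\omega)\,e\Big(\frac{f_\ell(\omega)r}{q^5}\Big)\,e\big(\omega\cdot(z-z_j)\big),\qquad S(r)=\frac1q\sum_{a=0}^{q-1}e\Big(\frac{H_\ell(a)r}{q^5}\Big).$$
In particular, $u_j(c_j,z_j+\xi)=G_j(\xi)$.

We have $P\nu_{\ell,a,\omega}\equiv\omega\cdot\theta\pmod1$. Hence, at every tap $j'$,
$$u_j(c_{j'},z_{j'})=\frac1{qP_\ell}\sum_{\omega\in W_\ell}\ \sum_{a=0}^{q-1}\ \sum_{i=0}^{P_\ell-1}\widehat G_j(\omega)\,e\Big(\big(\nu_{\ell,a,\omega}+\tfrac i{P_\ell}\big)(j'-j)\Big). \tag{9}$$
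On the taps, $u_j$ is therefore a combination of frequencies from $\Omega$ with coefficient sum at most $\|Y_j\|_A$. We take $u=\sum_{j\in T}u_j$.

*Step 2: interference.* Let $\partial$ denote any partial derivative in $z$ of order $0$, $1$ or $2$. We claim that
$$|\partial u_j(c,z)|\le7000\,p^{-2}\|Y_j\|_A\qquad\text{for }(c,z)\notin Z_j. \tag{10}$$

If $c=c_j$, Lemma 1 gives $|D_{p,d}|\le p^{-2/5}$ at $z-z_j$. The function $G_j$ is the product of $Y_j$ and twelve copies of $D_{p,d}$ or its conjugate. The product rule yields at most $13^2$ terms, each with at least ten undifferentiated copies. Hence $|\partial u_j|\le13^2(2\pi p)^2p^{-4}\|Y_j\|_A$.

If $c-c_j=P_\ell r\ne0$, then $0<|r|<q^5$ and $S(r)=D_{q,5}(r/q,\dots,r/q^5)$. One of these five arguments lies in $\frac1q\mathbb Z\setminus\mathbb Z$. Lemma 1 gives $|S(r)|\le q^{-2/5}\le p^{-4}$, so $|\partial u_j|\le p^{-4}(12\pi p)^2\|Y_j\|_A$. This proves (10).

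By conditions 1 and 2, each $\ell$-line contains at most $p_\ell$ elements of $T$ of level $\ell$. Summing (10), we obtain at every point
$$\sum_{j:\,(c,z)\notin Z_j}|\partial u_j(c,z)|\le\eta\max_j\|Y_j\|_A,\qquad\eta=\frac{14000}{p_1}\le\frac1{4(d+1)^3}. \tag{11}$$

*Step 3: interpolation.* Let $w_j(\xi)=\sum_{j'\in T\setminus\{j\}}u_{j'}(c_j,z_j+\xi)$. Since the cylinders are disjoint, (11) bounds $\partial w_j$ throughout $Z_j$. We impose the conditions
$$\alpha_j=-w_j(0),\qquad\beta_{j,i}=-\frac{\partial w_j}{\partial\xi_i}(0)\qquad(j\in T,\ 0\le i\le d).$$
The right-hand sides are affine in $(\alpha,\beta)$. By (11), in the maximum norm, their constant part has size at most $\eta$ and their linear part has norm at most $(d+2)\eta\le\frac12$. There is thus a solution whose entries all have modulus at most $2\eta$. For this solution $\|Y_j\|_A\le2$, which gives $\sum_\nu|\lambda_\nu|\le2|T|$.

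*Step 4: the bounds.* Outside all the cylinders, (11) gives $|u|\le2\eta\le\frac12$.

In $Z_j$, represent $\xi$ with coordinates in $[-\frac12,\frac12]$. The segment from $0$ to $\xi$ then stays in the cylinder. Put
$$\rho=Y_j-\sigma_j(1-\tau)+w_j .$$
By Step 3, $\rho$ and its gradient vanish at $0$. Its second partial derivatives are at most $4\pi\eta+2\eta\le16\eta$ in modulus. Taylor's formula gives
$$|\rho(\xi)|\le8\eta(d+1)^2\|\xi\|^2\le\frac2{d+1}\|\xi\|^2 .$$
On $Z_j$ we can write $u$ as the convex combination
$$u=F_\ell\cdot\big(\sigma_j(1-\tau)+\rho\big)+(1-F_\ell)\,w_j .$$
Both $\sigma_j(1-\tau)+\rho$ and $w_j$ have modulus at most $1-\frac2{d+1}\|\xi\|^2$. This proves (8). At $\xi=0$, the same formula gives $u=\sigma_j$. □

### E. Proof of Theorem 4

By Lemma 3, we may assume that $T$ is admissible. Then $|T|\le Pp_L\le m^2$.

For $j'\notin T$, the integer $t$ in (8) satisfies $0<|t|<n/P$. By Theorem 2, every certificate from Lemma 4 satisfies $|u|\le1-\varsigma$ off $T$, where
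$$\varsigma=\frac{2c_0^2}{d+1}\Big(\frac Pn\Big)^{2/d}.$$

Given $\mathbf h\in\mathbb C^n$, choose the signs so that $\sigma_jh_j=|h_j|$ on $T$. Lemma 2(b) gives
$$\Big|\sum_ju(j)h_j\Big|\le2|T|m^{d/2}\|\mathbf\Phi\mathbf h\|_2\le m^d\|\mathbf\Phi\mathbf h\|_2 .$$
Hence $\|\mathbf h_T\|_1\le(1-\varsigma)\|\mathbf h_{T^c}\|_1+m^d\|\mathbf\Phi\mathbf h\|_2$, which implies
$$\frac\varsigma2\|\mathbf h\|_1\le\|\mathbf h_{T^c}\|_1-\|\mathbf h_T\|_1+2m^d\|\mathbf\Phi\mathbf h\|_2. \tag{12}$$

Rounding $\phi$ to $Q$th roots of unity changes $\|\mathbf\Phi\mathbf h\|_2$ by at most $\frac\pi Q\|\mathbf h\|_1$. If $Q\ge8\pi m^d/\varsigma$, then (12) holds for the rounded matrix with $\varsigma/4$ in place of $\varsigma/2$.

For either matrix, take $\mathbf h=\hat{\mathbf x}-\mathbf x$. Feasibility gives $\|\mathbf\Phi\mathbf h\|_2\le2\varepsilon$. Optimality gives $\|\mathbf h_{T^c}\|_1-\|\mathbf h_T\|_1\le2\|\mathbf x_{T^c}\|_1$. Therefore
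$$\|\mathbf h\|_1\le\frac{16}\varsigma\big(\|\mathbf x_{T^c}\|_1+m^d\varepsilon\big).$$
Since $P\ge k$ and $2/d\le1/b$, this proves (6). □

**Corollary 1.** *In the setting of Theorem 4, with probability at least $1-k^{-b}$, every vector supported on $T$ is the unique solution of noiseless BP.*

No decoder can recover all vectors on a support of size $k$ from fewer than $k$ linear measurements. The order $m=\mathcal O(k)$ is therefore optimal among all matrices.

## IV. Samples Versus Stability

The factor $(n/k)^{1/b}$ in (6) measures sensitivity to weak taps outside $T$. We now determine how this factor depends on $m$. The parameters $b$, $k$ and $P$ are as in Section III.

**Theorem 5.** *Let $R$ be an integer with $1\le R\le k^{1/5}$, let $m=RP$, and let $n\ge m$. One can specify deterministically, in time polynomial in $n$, a unit-modulus sequence whose matrix (3) has the following property. For a $k$-random support $T$, with probability at least $1-k^{-b}$, noiseless BP satisfies*
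$$\|\hat{\mathbf x}-\mathbf x\|_1\le C(b)\,(n/k)^{4/R}\,\|\mathbf x_{T^c}\|_1\qquad\text{for all }\mathbf x\in\mathbb C^n .$$

*Proof.* We interleave $R$ copies of the design with different values of $\theta_0$.

Put $\Gamma=\lceil n/P\rceil\le n/k$ and $\delta=\Gamma^{-2/R}/25$, and take a prime $p\in(\Gamma,2\Gamma]$. For $1\le t\le\Gamma$, at most a fraction $4\delta$ of the numbers $\vartheta\in\{\frac1p,\dots,\frac{p-1}p\}$ satisfy $\|t\vartheta\|<\delta$. Choose $\vartheta_1,\dots,\vartheta_R$ from this set one at a time, each time minimizing
$$\sum_{t=1}^\Gamma\delta^{-\#\{r:\ \|t\vartheta_r\|<\delta\}},$$
where $r$ runs over the choices made so far. By averaging, each choice multiplies this sum by at most $5$. The final sum is at most $5^R\Gamma=\delta^{-R/2}$. Thus, for each $1\le t\le\Gamma$, at least half of the $\vartheta_r$ satisfy $\|t\vartheta_r\|\ge\delta$.

Let $\phi_r^\circ$ and $\Omega^{(r)}$ be the objects of Section III with $\theta_0=\vartheta_r$. By (4) and $M\ge\sqrt{C_0k}$, we have $RJ\le M$. For $1\le r\le R$, define
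$$\phi(t)=e(r\pi t)\,\phi_r^\circ\big(t-(r-1)J\big)\qquad\text{when }(r-1)J\le[t]_M<rJ,$$
and set $\phi(t)=1$ on the remaining classes. This sequence has unit modulus.

The sets $\Omega^{(r)}$ consist of algebraic numbers, and $\pi$ is transcendental. The translates $\Omega^{(r)}+r\pi$ are therefore disjoint from one another and from $\frac1M\mathbb Z$. By Lemma 2(a), each of their frequencies occurs in $\phi$ with a nonzero coefficient. Altogether, $\phi$ has at most $RP/2+M\le m$ frequencies. Invertibility of the Vandermonde matrix shows that the row space of $\mathbf\Phi$ contains $(e(\nu j))_j$ for every $\nu\in\Omega^{(r)}+r\pi$.

Let $T$ be admissible, and fix signs $\sigma_j$. For each $r$, apply Lemma 4 with $\theta_0=\vartheta_r$ and signs $\sigma_je(-r\pi j)$, and multiply the result by $e(r\pi t)$. The average of these $R$ functions lies in the row space and equals $\sigma_j$ on $T$. By Lemma 4 and the choice of the $\vartheta_r$, its modulus off $T$ is at most $1-\varsigma$, where $\varsigma=\delta^2/(d+1)$.

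Hence (12) holds for all $\mathbf h\in\ker\mathbf\Phi$. It follows that $\|\hat{\mathbf x}-\mathbf x\|_1\le\frac4\varsigma\|\mathbf x_{T^c}\|_1$, and Lemma 3 completes the proof. □

The converse applies to arbitrary matrices and decoders.

**Theorem 6.** *Let $n\ge2k$ and $\mathbf\Phi\in\mathbb C^{m\times n}$. Suppose a map $\mathcal D$ has the property that, for at least half of all $k$-sets $T$,*
$$\|\mathcal D(\mathbf\Phi\mathbf x)-\mathbf x\|_1\le K\|\mathbf x_{T^c}\|_1\qquad\text{for all }\mathbf x\in\mathbb C^n.$$
*Then $2K+3\ge\big(\frac n{32k}\big)^{k/(4m)}$.*

*Proof.* Given a $k$-set $T$, at most $2^k\binom n{\lfloor k/2\rfloor}$ $k$-sets $T'$ satisfy $|T\triangle T'|\le k$. Greedy selection among the sets in the hypothesis gives a family $\mathcal F$ whose pairwise symmetric differences exceed $k$, with
$$|\mathcal F|\ge\frac{\frac12\binom nk}{2^k\binom n{\lfloor k/2\rfloor}}\ge2^{-k-1}\Big(\frac n{2k}\Big)^{k/2}\ge\Big(\frac n{32k}\Big)^{k/2}.$$

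Let $\mathcal B$ be the unit $\ell_1$ ball, and let $r=k/(2K+2)$. If $\mathbf\Phi(\mathbf 1_T+r\mathcal B)$ meets $\mathbf\Phi(\mathbf 1_{T'}+r\mathcal B)$ for $T,T'\in\mathcal F$, then decoding a common point gives $|T\triangle T'|\le2(K+1)r=k$. These images are therefore pairwise disjoint, and all lie in $(k+r)\mathbf\Phi\mathcal B$. The range of $\mathbf\Phi$ has real dimension at most $2m$, so comparing volumes in it gives $|\mathcal F|\le(2K+3)^{2m}$. □

In Theorem 5 we have $4/R\le8C_0k/m$. The two theorems thus agree up to the constant in the exponent. In particular, a positive power of $n/k$ in (6) cannot be avoided when $m=\mathcal O(k)$. At the other end, if $\lceil\log(n/k)\rceil\le k^{1/5}$, this choice of $R$ in Theorem 5 gives a bounded stability constant with $m=\mathcal O(k\log(n/k))$.

## V. Conclusion

We have constructed explicit unit-modulus Toeplitz matrices for which basis pursuit recovers all vectors on most supports of size $k$ from $\mathcal O(k)$ consecutive samples, whatever the channel length. On random supports, the constraints of pilot design therefore cost only a constant factor in the number of samples. In the range of Theorem 5, they also cost only a constant factor in the stability exponent.

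The constants are far too large for simulation. It remains open whether they can be made practical, whether the noise factor $m^C$ can be reduced to order $\sqrt k$, and whether an alphabet of fixed size suffices.
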